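# Velocity-free task-space tracking for revolute manipulators with unknown models and unknown exosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how a robot manipulator can follow a moving target when only the joint positions and the task-space error are measured. The target, the joint disturbances and the end-effector forces are finite sums of sinusoids with unknown frequencies. Given the number of joints and a bound on the order of the exosystem, we prove that one smooth, finite-dimensional, time-invariant controller works for every fully actuated, nonredundant, serial revolute arm in the frictionless rigid-body model. It keeps all signals bounded and drives the tracking error to zero from every initial condition. The target must admit a continuous nonsingular branch of the inverse kinematics, which need not be known. The steady-state torque generally has infinitely many harmonics. It is reproduced by an adaptive internal model whose order, although large, is finite by Hilbert's basis theorem.

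## 1. Introduction

A robot that works on a vibrating workpiece has to follow an oscillating target while oscillating loads act on its joints and its tool. The internal model principle (Francis and Wonham, 1976) is the classical way to remove such errors exactly, and adaptive internal models extend it to unknown frequencies (Nikiforov, 1998; Serrani et al., 2001). Designs for uncertain Euler–Lagrange systems were given by Lu et al. (2019) and He and Lu (2023). Wu et al. (2025b) treated task-space tracking, and He and Huang (2026) treated additive disturbances in a wider class of plants. These designs use measurements of the velocity or of the velocity error.

Wu et al. (2025a) removed the velocity measurement by joining lossless internal models to the filter of Berghuis and Nijmeijer (1993) and Kelly (1993). Their regulator rejects disturbances $d_1+J^{\mathsf T}(q)d_2$, made of joint torques and end-effector forces. It requires a constant target, known frequencies, and known gravity and Jacobian. They left open the treatment of uncertain exosystems and the tracking of exogenous signals. Two obstacles arise when these questions are posed together.

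The first concerns the internal model. When the arm moves, $J^{\mathsf T}(q(t))d_2(t)$ generally has infinitely many harmonics and depends nonlinearly on the unknown frequencies. The general construction of Marconi et al. (2007) guarantees only a continuous regulator on prescribed compact sets. Smooth finite-dimensional regulators cannot in general be exact under unstructured perturbations (Bin et al., 2020). One remedy is a linear differential equation for the steady-state input with variable coefficients. Castillo-Toledo et al. (2004) studied this generalized immersion, with coefficients that depend on the exosystem state, and Diaz-Vargas et al. (2011) computed it with Gröbner bases of Noetherian modules. For uncertain linear time-varying plants, adaptive regulators are available when such an equation is linearly parametrized (Zhang and Serrani, 2009; Zha and Zhang, 2026). In the present problem, neither the exosystem state nor the steady-state joint motion is available for building the coefficients.

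The second obstacle is global stabilization. Position-feedback tracking was studied by Zhang et al. (2000) and Loría (2016) for given joint references, with known model bounds and without such disturbances. Designs based on the sign function reject general smooth disturbances, but they are nonsmooth and semiglobal (Xian et al., 2004; Patil, 2026). Adaptive schemes for uncertain kinematics usually assume that the estimated Jacobian stays invertible along the motion (Cheah et al., 2006; Wang, 2014).

The main contribution of this paper is Theorem 4.1, which answers both open questions for revolute arms and for targets on a nonsingular inverse kinematic branch. The controller needs no kinematic or dynamic parameter, no bound on these parameters or on the frequencies and amplitudes, and no persistent excitation. The arm may cross singularities during the transient. To our knowledge, smooth global tracking with unknown frequencies in both disturbance channels is new even when the velocity is measured. The design has three parts.

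- We apply the Noetherian argument with the unknown constants among the ring variables. This makes the internal model linearly parametrized for all their values.
- We drive its coefficients by the state of a kinematic estimator. That state follows a known polynomial vector field, up to errors that the loop can absorb, whether or not the estimates are correct.
- We stabilize the loop globally with a position filter whose gain grows with the internal model state.

Section 2 states the problem. Section 3 constructs the internal model and the reference generator, and Section 4 proves the main result. Section 5 works out an example and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm. Smooth means $C^\infty$, and $L_P$ is the entrywise Lie derivative along a vector field $P$. The letter $c$ denotes positive constants that may depend on the plant and on the solution, but not on time. $O(y)$ is a term of norm at most $cy$.

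## 2. Preliminaries

### 2.1. Mathematical model

Consider the manipulator and exosystem

$$
\begin{aligned}
&\dot q=\xi,\qquad H(q)\dot\xi+C(q,\xi)\xi+g(q)=u+D(q)w,\\
&\dot w=Sw,\qquad x_d=Qw,\qquad e=f(q)-x_d,
\end{aligned}\tag{1}
$$

where $q,\xi,u,e\in\mathbb R^n$ and $w\in\mathbb R^p$. The inertia matrix $H(q)$ is symmetric positive definite, $C$ is formed from its Christoffel symbols, and $J=\partial f/\partial q$.

**Assumption 2.1.** i) The entries of $f,H,g,D$ are trigonometric polynomials of degree at most $n_0$ in each $q_i$. ii) $S$ is diagonalizable over $\mathbb C$, with spectrum on the imaginary axis.

It follows that $w$ is bounded and that, for some $\underline h>0$,

$$
H\ge \underline h I,\qquad \dot H=C+C^{\mathsf T},\qquad \|C(q,\xi)\|\le c\|\xi\|. \tag{2}
$$

Let the vector $Y(q)$ list the standard real basis of these trigonometric polynomials, and let $Y'$ be its Jacobian. Then $f=\Theta Y$ and $J=\Theta Y'$ for a constant matrix $\Theta$. Let $X$ be the closure of $\{x_d(t):t\ge0\}$, which is compact.

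**Assumption 2.2.** There is a continuous map $\kappa_0:X\to\mathbb R^n$ with $f(\kappa_0(x))=x$ and $\det J(\kappa_0(x))\ne0$ for all $x\in X$.

**Remark 2.1.** A rigid serial revolute arm with a Cartesian task satisfies Assumption 2.1 i) with $n_0=2$. The disturbances of Wu et al. (2025a) correspond to $D(q)=D_1+J^{\mathsf T}(q)D_2$. Zero and repeated frequencies are allowed, so $p$ need only bound the order of the exosystem. Assumption 2.2 provides a regular solution of the regulator equations. It does not restrict the actual motion of the arm.

### 2.2. Local inverse kinematics

A *chart* is a pair of smooth maps $\kappa(\hat\Theta,\hat x)\in\mathbb R^n$ and $\beta(\hat\Theta,\hat x)\in[0,1]$, defined for all $(\hat\Theta,\hat x)$, such that

$$
\hat\Theta\,Y(\kappa(\hat\Theta,\hat x))=\hat x\quad\text{whenever }\beta(\hat\Theta,\hat x)<1. \tag{3}
$$

On that open set, differentiation gives $\partial\kappa/\partial\hat x=(\hat\Theta Y'(\kappa))^{-1}$. The chart *covers* $(\Theta,X)$ if $\beta=0$ on a neighborhood of $\{\Theta\}\times X$. The following lemma is proved in the Appendix.

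**Lemma 2.1.** There is a countable family of charts, depending only on $(n,n_0)$, such that every pair $(\Theta,X)$ satisfying Assumption 2.2 is covered by one of them.

### 2.3. Problem formulation

**Problem 2.1.** Find a smooth controller

$$
\dot x_c=f_c(x_c,e,q),\qquad u=h_c(x_c,e,q), \tag{4}
$$

with $x_c$ in a Euclidean space, such that all solutions of (1), (4) are bounded and $e(t)\to0$. The design may use the following information.

- **Q1:** the integers $(n,n_0,p)$, the matrix $\Theta$, and a chart covering $(\Theta,X)$.
- **Q2:** only the integers $(n,n_0,p)$.

In both cases $H,g,D,S,Q$ and $w(0)$ are unknown.

## 3. Internal model and reference generator

### 3.1. A linearly parametrized internal model

We begin with signals of the form $R(\sigma,\theta)\bar w$, where $\dot\sigma=P(\sigma)$ and $\dot{\bar w}=\bar S(\theta)\bar w$. Here $\sigma$ is measured, while $\bar w$ and the constant vector $\theta$ are not. The next result combines the module argument used by Diaz-Vargas et al. (2011) with the filters of Kreisselmeier (1977).

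**Proposition 3.1.** Let the vector field $P(\sigma)$ and the matrices $R(\sigma,\theta)$ and $\bar S(\theta)$ be polynomial. There exist constant Hurwitz matrices $F,A$, a constant matrix $E$, and polynomial matrices $G(\sigma)$, $\Pi(\theta)$, $T(\sigma,\theta)$ such that, for all $(\sigma,\theta)$,

$$
\Pi F=A\Pi,\qquad L_PT+T\bar S=AT+\Pi GR,\qquad R=ET. \tag{5}
$$

*Proof.* On polynomial matrices $B$ of the size of $R$, define $\mathcal EB=L_PB+B\bar S+B$. Let $\mathcal M_j$ be the $\mathbb R[\sigma,\theta]$-module generated by $R,\mathcal ER,\dots,\mathcal E^{j-1}R$. These are increasing submodules of a free module of finite rank. By Hilbert's basis theorem the chain stabilizes, so $\mathcal E^NR\in\mathcal M_N$ for some $N\geq1$.

For a scalar polynomial $\alpha$ we have $\mathcal E(\alpha B)=(L_P\alpha)B+\alpha\mathcal EB$. Hence $\mathcal E^j(\alpha R)-\alpha\mathcal E^jR\in\mathcal M_j$. Moving the coefficients inside $\mathcal E$, starting from the highest power, gives polynomials $\alpha_j(\sigma,\theta)$ with

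$$
\mathcal E^NR=\sum_{j=1}^N\mathcal E^{N-j}(\alpha_jR).
$$

Set $T_1=R$ and $T_{j+1}=\mathcal ET_j-\alpha_jR$. Then $T_{N+1}=0$ and

$$
L_PT_j+T_j\bar S=-T_j+T_{j+1}+\alpha_jR. \tag{6}
$$

Take $T=\operatorname{col}(T_1,\dots,T_N)$ and $E=[I,0,\dots,0]$. Let $A$ have blocks $-I$ on the diagonal and $I$ on the superdiagonal.

Write $\alpha_j=b(\sigma)^{\mathsf T}\pi_j(\theta)$, where $b$ lists the finitely many monomials in $\sigma$ that occur. Let $\dot\eta=F\eta+G(\sigma)u$ be the vectorized form of the matrix filter

$$
\dot\eta_1=-\eta_1+u\,b(\sigma)^{\mathsf T},\qquad \dot\eta_j=-\eta_j+\eta_{j-1},\quad j=2,\dots,N. \tag{7}
$$

Define $\Pi$ by $(\Pi\eta)_j=\sum_{i=j}^N\eta_{i-j+1}\pi_i$. For all $\eta$ and $u$, (7) gives

$$
\tfrac{d}{dt}(\Pi\eta)_j=-(\Pi\eta)_j+(\Pi\eta)_{j+1}+\alpha_ju,
$$

with $(\Pi\eta)_{N+1}=0$. Thus $\Pi F=A\Pi$ and $\Pi G=\operatorname{col}(\alpha_1I,\dots,\alpha_NI)$. Together with (6), this proves (5). ∎

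The filter (7) does not involve $\theta$. When it is driven by $u=R\bar w$, (5) shows that $\Psi\eta-u\to0$ for the constant matrix $\Psi=E\Pi(\theta)$. One can find $N$ and $b$ by testing $\mathcal E^NR\in\mathcal M_N$ with Gröbner bases for $N=1,2,\dots$

### 3.2. Reference generator

We next construct a joint reference $r$ and a signal $\sigma$ to which Proposition 3.1 can be applied. Introduce the filter

$$
\dot\nu_1=-\nu_1+\operatorname{col}(Y(q),e),\qquad \dot\nu_j=-\nu_j+\nu_{j-1},\quad j=2,\dots,p, \tag{8}
$$

written as $\dot\nu=F_0\nu+G_0\operatorname{col}(Y(q),e)$. Expand

$$
\det(\lambda I-S)=(\lambda+1)^p-\sum_{j=1}^p\gamma_j(\lambda+1)^{p-j},
$$

and define $\Lambda$ by $\Lambda\nu=\sum_j\gamma_j[\Theta,-I]\nu_j$. Since $(\frac d{dt}+1)^j[\Theta,-I]\nu_j=x_d$, the Cayley–Hamilton theorem shows that $\varepsilon_0=x_d-\Lambda\nu$ satisfies $(\frac d{dt}+1)^p\varepsilon_0=0$. Hence $\varepsilon_0$ decays exponentially.

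Let $\hat\Gamma=[\hat\Theta,\hat\Lambda]$ estimate $\Gamma=[\Theta,\Lambda]$. Put $\tilde\Gamma=\hat\Gamma-\Gamma$ and

$$
\hat x=\hat\Lambda\nu,\qquad Z=\operatorname{col}(Y(q),-\nu),\qquad \varepsilon=\hat\Gamma Z-e=\tilde\Gamma Z+\varepsilon_0 .
$$

For **Q1**, use the given chart and set

$$
\hat\Theta\equiv\Theta,\qquad \dot{\hat\Lambda}=\varepsilon\nu^{\mathsf T},\qquad r=\kappa(\Theta,\hat x). \tag{9}
$$

For **Q2**, we add a smooth search in the spirit of Mårtensson (1985). Choose a list $(\kappa_j,\beta_j,\Gamma_j)$, $j\ge1$, with $\|\Gamma_j\|\le j$, in which each combination of a chart from Lemma 2.1 and a rational matrix occurs infinitely often. Take smooth functions $h_0,h_1:\mathbb R\to[0,1]$ such that:

- $h_0$ is supported in $[\frac14,\frac34]$ and $h_0(\frac12)=1$;
- $h_1$ is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$.

Set

$$
\begin{aligned}
\dot{\hat\Gamma}&=-\varepsilon Z^{\mathsf T}-\sum_j j\,h_0(\tau-2j)(\hat\Gamma-\Gamma_j),\\
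\dot\tau&=1-\sum_jh_0(\tau-2j-1)\bigl(1-\beta_j(\hat\Theta,\hat x)\bigr),\\
r&=\sum_jh_1(\tau-2j-1)\,\kappa_j(\hat\Theta,\hat x).
\end{aligned}\tag{10}
$$

The sums are locally finite and $0\le\dot\tau\le1$. The estimate is restarted while $\tau\in[2j,2j+1]$, and chart $j$ is tried while $\tau\in[2j+1,2j+2]$.

In both cases, define

$$
M=\frac{\partial r}{\partial\hat x},\qquad \sigma=(\cos r,\sin r,M,\hat\Gamma,\nu),\qquad a=\frac{q-r}{\sqrt{1+\|q-r\|^2}},
$$

with cosine and sine taken componentwise. Fix expressions for $Y(r)$ and its derivatives as polynomials in $(\cos r,\sin r)$. Then

$$
P_\nu=F_0\nu+G_0\operatorname{col}(Y(r),0),\qquad v^*=M\hat\Lambda P_\nu
$$

are polynomials in $\sigma$. Let $P$ be the polynomial vector field whose components are $P_\nu$ and

$$
\begin{gathered}
P_{\cos r_i}=-v_i^*\sin r_i,\qquad P_{\sin r_i}=v_i^*\cos r_i,\qquad P_{\hat\Gamma}=0,\\
P_M=-M\hat\Theta\Bigl(\sum_iv_i^*\,\partial_iY'(r)\Bigr)M .
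\end{gathered}\tag{11}
$$

It describes the generator when $q=r$, $e=0$ and the estimates are at rest. It depends only on $(n,n_0,p)$. Finally, define the reference velocity

$$
v=v^*+M\hat\Lambda G_0\operatorname{col}(I,\hat\Theta)\Delta,\qquad \Delta=Y(q)-Y(r). \tag{12}
$$

Since $\min\{1,\|q-r\|\}\le\sqrt2\|a\|$, the values of any smooth periodic function at $q$ and at $r$ differ by $O(\|a\|)$. In particular, $\Delta=O(\|a\|)$.

**Proposition 3.2.** Let Assumptions 2.1 and 2.2 hold. Let $q$ be any $C^1$ curve on $[0,t_m)$, $t_m\le\infty$, with $\xi=\dot q$ and $e=f(q)-x_d$. Consider (8) with (9) in case Q1, or with (10) in case Q2, from any initial state. Then the generator state and $r,\dot r,\sigma,\dot\sigma,v$ are bounded. Moreover, there is a bounded function $\ell\ge0$ in $L^2[0,t_m)$ such that

$$
\begin{aligned}
\|\dot r-v\|&\le\ell,\\
\|e\|+\|v-v^*\|+\|\dot\sigma-P(\sigma)\|&\le c(\|a\|+\ell),\\
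\|\dot v-L_Pv^*\|&\le c(\|a\|+\ell+\|\xi-v\|).
\end{aligned}\tag{13}
$$

*Proof.* The signals $Y(q)$ and $e$ are bounded for every curve $q$. Hence so are $\nu$, $\dot\nu$ and $Z$. The function $U=\|\tilde\Gamma\|^2$ satisfies

$$
\dot U\le-\|\varepsilon\|^2+\|\varepsilon_0\|^2-\sum_jj\,h_0(\tau-2j)\bigl(U-\|\Gamma_j-\Gamma\|^2\bigr), \tag{14}
$$

where the sum is absent in case Q1. So $U$ is bounded in case Q1. In case Q2, while $\tau\le2j$, we have $\dot U\le\|\varepsilon_0\|^2$ whenever $U\ge(j+\|\Gamma\|)^2$. Thus $U\le cj^2$ while $\tau\le2j$, with $c$ independent of $j$.

On every bounded time interval, the generator state and its derivative are therefore bounded, and $\dot v=O(1+\|\xi-v\|)$. On such an interval, (13) holds with a constant $\ell$. It remains to treat large times when $t_m=\infty$.

We claim that, after some time $t_0$, no restart acts and $r$ is given by a single chart with $\beta(\hat\Theta,\hat x)<1$.

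In case Q1, (14) gives $\varepsilon=x_d-\hat x\in L^2$. Its derivative is bounded, so $\varepsilon\to0$ by Barbalat's lemma. The claim follows because the chart covers $(\Theta,X)$.

In case Q2, suppose that $\tau\to\infty$. For large $j$, let $t_j$ be the time at which $\tau=2j$, so that $t_j\to\infty$. The interval $[2j,2j+1]$ is crossed at unit speed. By (14), while $\tau\in[2j+1,2j+2]$,

$$
U\le\|\Gamma_j-\Gamma\|^2+cj^2e^{-j\int h_0}+\int_{t_j}^\infty\|\varepsilon_0\|^2 .
$$

There are arbitrarily large indices $j$ carrying one fixed covering chart for which the right side is arbitrarily small. Also, $\hat x-x_d=(\hat\Lambda-\Lambda)\nu-\varepsilon_0$. So for a suitable $j$ we have $\beta_j(\hat\Theta,\hat x)=0$ throughout this trial. Then $\dot\tau=1-h_0(\tau-2j-1)$, and $\tau$ cannot cross the equilibrium $2j+\frac32$. This is a contradiction.

Hence $\tau$ has a finite limit $\tau_\infty$. Since $\dot\tau\ge1-\sum_jh_0(\tau-2j-1)$, we must have $h_0(\tau_\infty-2j-1)=1$ for some $j$. From some time on, the restarts are therefore off, $r=\kappa_j(\hat\Theta,\hat x)$, and $\dot\tau\ge\beta_j(\hat\Theta,\hat x)$. By (14), $\hat\Gamma$ is bounded and $\varepsilon\in L^2$. The function $\beta_j(\hat\Theta,\hat x)$ is integrable in time and has a bounded derivative, so it tends to zero. This proves the claim and the boundedness assertions.

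For $t\ge t_0$, (3) gives $\hat\Theta Y(r)=\hat x$ and $M=(\hat\Theta Y'(r))^{-1}$. Consequently,

$$
e=\hat\Theta\Delta-\varepsilon,\qquad \dot\nu=P_\nu+G_0\operatorname{col}(I,\hat\Theta)\Delta+O(\|\varepsilon\|),\qquad \dot{\hat\Gamma}=O(\|\varepsilon\|).
$$

Thus $\dot r=M\hat\Lambda\dot\nu+O(\|\varepsilon\|)=v+O(\|\varepsilon\|)$. This is the first line of (13), with $\ell$ a sufficiently large multiple of $\|\varepsilon\|$. Next, $v-v^*=O(\|a\|)$ by (12). Differentiating $\cos r$, $\sin r$ and $(\hat\Theta Y'(r))^{-1}$, and comparing with (11), gives the second line. The third follows by differentiating (12) and using

$$
\dot\Delta=Y'(q)(\xi-v)+Y'(q)(v-\dot r)+(Y'(q)-Y'(r))\dot r .\qquad∎
$$

## 4. Velocity-free control

Let $\theta$ collect the entries of $S$ and the coefficients of $H,g,D$. Put $\bar w=\operatorname{col}(1,w)$ and $\bar S=\operatorname{diag}(0,S)$. The torque that produces the motion (11) is

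$$
u^*=H(r)L_Pv^*+C(r,v^*)v^*+g(r)-D(r)w=:R(\sigma,\theta)\bar w, \tag{15}
$$

and $R$ is polynomial in $(\sigma,\theta)$. Apply Proposition 3.1 to $(P,R,\bar S)$. The resulting $F$ and $G$ depend only on $(n,n_0,p)$.

Fix a smooth function $\psi\ge0$ that vanishes on $(-\infty,0]$ and satisfies $\psi(y)\ge y-1$. The controller consists of the reference generator and the states $(\eta,\rho,\chi,\Xi)$, where $\rho$ is a scalar. Define

$$
k=(1+\rho^2)(1+\|\eta\|^2),\qquad \phi=\chi-kq,\qquad \hat\Psi=\Xi-q\eta^{\mathsf T},
$$

and set

$$
\begin{aligned}
u&=\hat\Psi\eta+k\phi,\\
\dot\eta&=F\eta+G(\sigma)u,\\
\dot\rho&=\|a\|^2+\|\phi\|^4+\psi\bigl(\|\eta\|^4+\|\hat\Psi\|^4-\rho\bigr),\\
\dot\chi&=\dot kq+k(v-a-\phi)-\phi,\\
\dot\Xi&=q\dot\eta^{\mathsf T}+(v-a-\phi)\eta^{\mathsf T}.
\end{aligned}\tag{16}
$$

In the last two lines, $\dot\eta$ and $\dot k$ stand for the expressions obtained from the second and third lines. The controller is thus smooth and of the form (4).

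The filter $\phi$ and the integration by parts in $\hat\Psi$ follow the approach of Zhang et al. (2000). Nondecreasing gains such as $\rho$ are standard in universal adaptive control (Willems and Byrnes, 1984). The factor $1+\|\eta\|^2$ is included because the Coriolis terms enter the internal model error quadratically.

**Theorem 4.1.** Consider system (1) under Assumptions 2.1 and 2.2, in feedback with (8) and (16), together with (9) in case Q1 or (10) in case Q2. For every initial state of the manipulator and the controller, the solution exists on $[0,\infty)$, and all states and the torque $u$ are bounded. Moreover, $e\in L^2$ and

$$
\lim_{t\to\infty}e^{(j)}(t)=0\quad\text{for every }j\ge0 .
$$

In particular, a single smooth finite-dimensional controller, depending only on $(n,n_0,p)$, achieves these properties for all manipulators and exogenous signals that satisfy the two assumptions.

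*Proof.* Fix a solution with maximal interval $[0,t_m)$. Proposition 3.2 applies to it. In particular, $v$, $\sigma$, $\dot\sigma$ and $u^*$ are bounded.

*Step 1: error equations.* Define

$$
\tilde\xi=\xi-v,\qquad s=\tilde\xi+a+\phi,\qquad \mu=\|s\|+\|a\|+\|\phi\|+\ell,
$$

and let $\Psi=E\Pi(\theta)$ and $\tilde\Psi=\hat\Psi-\Psi$. By (13), the vectors $\tilde\xi$, $\dot q-\dot r$ and $\dot a$ are $O(\mu)$, and $\xi=O(1+\mu)$. From (16),

$$
\dot\phi=-ks-\phi,\qquad \dot{\tilde\Psi}=-s\eta^{\mathsf T}. \tag{17}
$$

Write $H=H(q)$ and $C=C(q,\xi)$. The plant equation becomes

$$
H\dot{\tilde\xi}+C\tilde\xi=u-u^*+\delta_1,\qquad \delta_1=u^*-H\dot v-Cv-g(q)+D(q)w. \tag{18}
$$

We have $Cv=C(q,v)v+C(q,\tilde\xi)v$. Comparing with (15) term by term and using (13) gives $\delta_1=O(\mu)$.

Put $\bar\eta=\eta-G(\sigma)H\tilde\xi$. By (2) and (18),

$$
\tfrac d{dt}(H\tilde\xi)=C^{\mathsf T}\tilde\xi+u-u^*+\delta_1 .
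$$

The input $u$ therefore cancels from the derivative of $\bar\eta$:

$$
\begin{aligned}
\dot{\bar\eta}&=F\bar\eta+Gu^*+\delta_2,\\
\delta_2&=(FG-\dot G)H\tilde\xi-G(C^{\mathsf T}\tilde\xi+\delta_1)=O(\mu+\mu^2).
\end{aligned}\tag{19}
$$

Let $z=\Pi\bar\eta-T(\sigma,\theta)\bar w$. Equations (5) and (19), with $\dot\sigma-P(\sigma)=O(\mu)$, give

$$
\dot z=Az+O(\mu+\mu^2),\qquad \Psi\eta-u^*=Ez+O(\mu). \tag{20}
$$

*Step 2: a dissipation inequality.* Because of the quadratic term in (20), we use a storage function of linear growth in $z$. Let $K>0$ solve $KA+A^{\mathsf T}K=-2I$, and set

$$
W=\sqrt{1+z^{\mathsf T}Kz},\qquad \zeta=\|z\|/W .
$$

Since $W\geq1$ and $\zeta$ is bounded, there is $c_1>0$ with

$$
\dot W\le-\zeta^2+c\zeta(\mu+\mu^2)\le-\tfrac12\zeta^2+c_1\mu^2. \tag{21}
$$

We also have

$$
\|\Psi\eta-u^*\|\le c(1+\|\eta\|)\zeta+c\mu. \tag{22}
$$

For $\|z\|\le1$, this follows from (20), since then $\|z\|\le c\zeta$. For $\|z\|>1$, $\zeta$ is bounded away from zero, and the left side is at most $c(1+\|\eta\|)$.

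From (16)–(18),

$$
H\dot s+Cs=-kHs+k\phi+\tilde\Psi\eta+(\Psi\eta-u^*)+\delta_3,
$$

where $\delta_3=\delta_1+H\dot a-H\phi+C(a+\phi)$. As $\|a\|\le1$, we have $\delta_3=O((1+\|\phi\|)\mu)$. Consider

$$
V_0=\tfrac12s^{\mathsf T}Hs+\tfrac12\|\phi\|^2+\tfrac12\|\tilde\Psi\|^2+\sqrt{1+\|q-r\|^2}.
$$

The last term has derivative $a^{\mathsf T}(s-a-\phi+v-\dot r)$. The terms $ks^{\mathsf T}\phi$ and $s^{\mathsf T}\tilde\Psi\eta$ cancel by (17). Using (2) and (22), we obtain

$$
\begin{aligned}
\dot V_0\le{}&-\underline hk\|s\|^2-\tfrac12(\|a\|^2+\|\phi\|^2)+\|a\|\ell\\
&+c\|s\|\bigl[(1+\|\phi\|)\mu+(1+\|\eta\|)\zeta\bigr].
\end{aligned}
$$

By Young's inequality, the second line is at most

$$
\frac{\mu^2}{64}+\frac{\zeta^2}{128c_1}+c(1+\|\eta\|^2+\|\phi\|^2)\|s\|^2 .
$$

Moreover, $\mu^2\le4(\|s\|^2+\|a\|^2+\|\phi\|^2+\ell^2)$ and $\|a\|\ell\le\frac18\|a\|^2+2\ell^2$. By (21), the function $V=V_0+W/(64c_1)$ thus satisfies, for some $c_2>0$,

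$$
\dot V\le\bigl[c_2(1+\|\eta\|^2+\|\phi\|^2)-\underline hk\bigr]\|s\|^2-\tfrac14(\|a\|^2+\|\phi\|^2)+3\ell^2. \tag{23}
$$

*Step 3: $\rho$ is bounded.* Suppose it is not. Since $\rho$ is nondecreasing, eventually $\underline h(1+\rho^2)\ge2c_2$. From then on, $c_2(1+\|\eta\|^2)\le\underline hk/2$. In addition,

$$
c_2\|\phi\|^2\le\tfrac12\underline h(1+\rho^2)+\frac{c\|\phi\|^4}{1+\rho^2}\le\tfrac12\underline hk+\frac{c\dot\rho}{1+\rho^2}.
$$

Since $\|s\|^2\le2V/\underline h$, inequality (23) gives

$$
\dot V\le\frac{c\dot\rho}{1+\rho^2}V-\tfrac14(\|a\|^2+\|\phi\|^2)+3\ell^2 .
$$

The integral of $\dot\rho/(1+\rho^2)$ is at most $\pi$. By Gronwall's inequality, $V$ is bounded, and then $a,\phi\in L^2[0,t_m)$.

It follows that $s,\phi,\hat\Psi$ and $\mu$ are bounded. As $F$ is Hurwitz, (19) shows that $\bar\eta$ is bounded, and hence so is $\eta$. The term $\psi$ in $\dot\rho$ therefore vanishes once $\rho$ is large. After that, $\dot\rho\le\|a\|^2+c\|\phi\|^2$, which is integrable. This is a contradiction.

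*Step 4: $\xi$ is bounded.* The limit of $\rho$ may lie below the threshold of Step 3, so we no longer use (23). From $\dot\rho\in L^1$ and $\psi(y)\ge y-1$,

$$
a\in L^2,\qquad \phi\in L^4,\qquad \|\eta\|^4+\|\hat\Psi\|^4+\|\phi\|^4\le c+\dot\rho. \tag{24}
$$

The quantity $(1+\|\phi\|)\|u\|$ is bounded by a polynomial of degree four in $\|\eta\|,\|\hat\Psi\|,\|\phi\|$. Hence

$$
(1+\|\phi\|)\|u\|\le c(1+\dot\rho). \tag{25}
$$

The input of the stable filter $\eta$ is thus dominated by a constant plus an integrable function. So $\eta$ is bounded and $1\le k\le c$.

The function $\Omega=\sqrt{1+\xi^{\mathsf T}H\xi}$ satisfies

$$
|\dot\Omega|=\frac{|\xi^{\mathsf T}(u+Dw-g)|}{\Omega}\le c(1+\dot\rho). \tag{26}
$$

This bounds $\xi$ if $t_m<\infty$.

Suppose that $t_m=\infty$ and that $\Omega_i=\Omega(t_i)\to\infty$ along some $t_i\to\infty$. By (26), $\Omega_i/2\le\Omega\le2\Omega_i$ on $[t_i,t_i+1]$ for large $i$. By (24), $\int_{t_i}^{t_i+1}\|\phi\|\to0$. We can therefore choose $t'$ in the first third and $t''$ in the last third of this interval, with $\|\phi\|\le1$ at both times. On the interval, (2), (17) and (25) give

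$$
\begin{aligned}
\tfrac d{dt}(\phi^{\mathsf T}H\xi)={}&-k\xi^{\mathsf T}H\xi+[k(v-a)-(k+1)\phi]^{\mathsf T}H\xi\\
&+\phi^{\mathsf T}(C^{\mathsf T}\xi+u+Dw-g)\\
\le{}&-\tfrac14\Omega_i^2+c\Omega_i+c\Omega_i^2\|\phi\|+c(1+\dot\rho).
\end{aligned}
$$

Integration over $[t',t'']$ yields $-c\Omega_i\le-\frac1{12}\Omega_i^2+o(\Omega_i^2)$, which is impossible. Hence $\xi$ is bounded.

*Step 5: convergence.* The equation $\dot\phi=-(k+1)\phi-k(\tilde\xi+a)$ shows that $\phi$ is bounded. So are $s$ and, by (17), $\dot{\hat\Psi}$. If $t_m$ were finite, then $q$, $\hat\Psi$, $\chi$ and $\Xi$ would also be bounded, contradicting maximality. Thus $t_m=\infty$.

By (24), $\int_t^{t+1}\|\hat\Psi\|^4\le c$ for all $t$. Since $\dot{\hat\Psi}$ is bounded, so is $\hat\Psi$. Next, $a\in L^2$ and $\dot a$ is bounded, so $a\to0$ and $q-r\to0$. Hence $q,\chi,\Xi$ and $u$ are bounded. Finally, (13) gives $e\in L^2$.

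The closed loop, including the exosystem, is smooth and autonomous, and its solution is bounded. Every derivative of $e$ is therefore bounded. Repeated use of Barbalat's lemma gives $e^{(j)}\to0$ for all $j\geq0$. ∎

We close the section with three comments. First, $\phi\in L^4$ and $\dot\phi$ is bounded, so $k\phi\to0$. The steady-state torque is thus supplied by the internal model, while the gain stays bounded. Second, the proof never requires $\hat\Gamma$ or $\hat\Psi$ to approach the true values, which is why no excitation is needed. Third, the search in (10) concerns only the kinematic estimator and makes finitely many restarts. In case Q1 there is no search.

## 5. Example

A single link shows why variable coefficients are needed and what the resulting differential equation looks like. Take $f(q)=\sin q$, $H=m>0$ and $g=0$. Let the disturbance be $d_1+d_2\cos q$, where $d_i$ is a sinusoid of unknown frequency $\omega_i$. Let $x_d=\alpha\sin\omega t$, with $0<\alpha<1$ and $\omega>0$.

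On the branch $q=\arcsin x_d$, the inverse Jacobian is $M=(1-x_d^2)^{-1/2}$. The required torque is

$$
u^*=M^3y_1-d_1,\qquad y_1=-m\omega^2(1-\alpha^2)x_d-(1-x_d^2)^2d_2 .
$$

Its analytic continuation is unbounded near the complex zeros of $1-x_d^2$. It is therefore not a finite sum of sinusoids, and no linear model with constant coefficients generates it.

Write $\partial=d/dt$. The signal $y_1$ is annihilated by $Q_1(\partial)$, where

$$
Q_1(\lambda)=(\lambda^2+\omega^2)\prod_{j=-2}^{2}\bigl(\lambda^2+(\omega_2+2j\omega)^2\bigr).
$$

Define $\partial_l=M^l\partial M^{-l}=\partial-l\,x_d\dot x_dM^2$. Then $Q_1(\partial_3)(M^3y_1)=0$. For any smooth $y$,

$$
\partial_3(M^{2j}y)=M^{2j+2}\bigl[(1-x_d^2)\dot y+(2j-3)x_d\dot x_dy\bigr].
$$

Since $Q_1$ has degree 12, it follows that $Q_1(\partial_3)u^*=M^{24}y_2$, where $y_2$ contains only the frequencies $\omega_1+2j\omega$ with $|j|\le12$. Hence

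$$
Q_2(\partial_{24})\,Q_1(\partial_3)\,u^*=0,\qquad Q_2(\lambda)=\prod_{j=-12}^{12}\bigl(\lambda^2+(\omega_1+2j\omega)^2\bigr).
$$

This equation has order 62, which we do not claim is minimal. Its leading coefficient is one, and its other coefficients are polynomials in $x_d,\dot x_d,M$ and the unknown frequencies. It remains valid when frequencies coincide or disturbance amplitudes vanish. Proposition 3.1 guarantees an equation of this type for every arm.

The exosystem model of the target is essential to this construction. Take $d_1=-d_2\not\equiv0$ and a smooth reference that rests at $q=0$ for a while before moving. The disturbance torque $(\cos q-1)d_2$ then vanishes on an interval but not identically. It satisfies no monic homogeneous linear equation with continuous coefficients.

## 6. Conclusions

We have shown that position measurements suffice for smooth, global, exact task-space tracking of revolute manipulators when the model and all frequencies are unknown. The result requires a bound on the order of the exosystem and a continuous nonsingular inverse kinematic branch along the target.

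The theorem settles solvability and leaves performance open. We give no bound on the order of the internal model or on the duration of the search in case Q2. We do not claim Lyapunov stability or a convergence rate, and persistent measurement noise can make $\rho$ drift. Low-order realizations for particular arms, and modifications that tolerate noise, are natural next questions.

## A. Appendix: Proof of Lemma 2.1

Let $(\Theta,X)$ satisfy Assumption 2.2. Consider the map $\mathcal F(\hat\Theta,q)=(\hat\Theta,\hat\Theta Y(q))$ and the compact set $\mathcal Z=\{\Theta\}\times\kappa_0(X)$. The map $\mathcal F$ is injective on $\mathcal Z$ and is a local diffeomorphism at each point of $\mathcal Z$.

It is also injective on a neighborhood of $\mathcal Z$. Otherwise, there would be pairs of distinct points with equal images that approach $\mathcal Z$. Along a subsequence, both points would converge to the same point of $\mathcal Z$, contradicting local injectivity. Thus $\mathcal F$ has a smooth inverse on an open set $\mathcal O\supset\{\Theta\}\times X$.

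Choose a smooth $\beta$ with values in $[0,1]$ that vanishes near $\{\Theta\}\times X$ and for which $1-\beta$ has compact support in $\mathcal O$. Multiply the $q$-component of $\mathcal F^{-1}$ by a smooth function that has compact support in $\mathcal O$ and equals one on the support of $1-\beta$. Extending by zero gives a map $\kappa$ such that $(\kappa,\beta)$ is a covering chart.

By compactness, there is a finite union $\mathcal B$ of open balls with rational centers and radii such that $\{\Theta\}\times X\subset\mathcal B\subset\{\beta=0\}$. There are only countably many finite unions of such balls. For each union on which the function $\beta$ of some chart vanishes, select one such chart. The selected charts form the required family. ∎
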